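# UNIFORM CONVERGENCE RATES FOR VAPNIK–CHERVONENKIS CLASSES AND NONSMOOTH KERNELS WITH STRONG MIXING DATA

Claude

*Autonomous unpublished manuscript*

This paper asks when a Vapnik–Chervonenkis (VC) condition can replace smoothness in uniform convergence results for stationary strong mixing data. Suppose that every $r\ge2$ observations have a bounded joint density with respect to their marginals. If the mixing coefficients decay at a sufficiently fast polynomial rate, then every class of sets with VC density below $r$ satisfies the uniform central limit theorem. The threshold is exact: at VC density $r$, uniform convergence can be arbitrarily slow, even under geometric mixing. For kernel averages we obtain the usual uniform rate, under moment, mixing, and bandwidth conditions, when the translates of the kernel have covering exponent below $r$. Conversely, for each $r$ we construct a continuous kernel with VC-type translates, and a geometrically mixing series with bounded $r$-variate densities, for which the density estimator converges arbitrarily slowly.

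## 1. INTRODUCTION

This paper studies uniform convergence for strong mixing data when the functions being averaged are restricted only by uniform covering numbers. We show that even geometric mixing then yields no rate of convergence. What restores the rate is a condition on joint densities, and we find the exact order of joint density required.

Our starting point is Hansen (2008), who obtained the uniform rate $(\ln n/(nh^d))^{1/2}$ for kernel averages under strong mixing. He requires a bound on bivariate densities and a Lipschitz or differentiable kernel, and he doubts that the resulting exclusion of the uniform kernel is necessary. His framework has been extended by Kristensen (2009) and Matsuoka and Torrent (2026), among others.

For independent data, smoothness was long ago replaced by the requirement that the kernel generate a class of VC type (Nolan and Pollard, 1987; Giné and Guillou, 2002; Einmahl and Mason, 2005). VC theory extends to absolutely regular data by coupling (Yu, 1994; Arcones and Yu, 1994). That coupling is unavailable under strong mixing, where the classical result of Andrews and Pollard (1994) uses bracketing instead. For recent work on empirical processes of mixing data see Deb and Mukherjee (2024) and the preprint arXiv:2612.26461.

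Bracketing does not cover VC classes, whose bracketing numbers can grow arbitrarily fast (van Handel, 2013). Adams and Nobel (2010) proved that VC classes obey the uniform law of large numbers for every stationary ergodic process, but without a rate. To our knowledge, the literature leaves open whether strong mixing supplies one.

We give three answers.

1. If a bounded class has uniform covering exponent $\nu$, and the joint laws of $r>\nu$ observations are regular, then on the sample the class is close to a nonrandom finite class of polynomial size. With sufficiently fast polynomial mixing this gives a uniform central limit theorem and, under moment and bandwidth conditions, Hansen's rate.
2. For each $r\ge2$ there is a class of VC density $r$, and a geometrically mixing process with bounded $r$-variate densities, for which convergence is arbitrarily slow. Thus the theorem of Arcones and Yu does not extend to strong mixing, and the condition $r>\nu$ cannot be relaxed.
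3. The same failure occurs for univariate density estimation with a continuous, symmetric, compactly supported kernel whose translates are of VC type.

Section 2 treats general classes and Section 3 treats kernel estimators. All proofs are collected in the Appendix.

As for notation, $\alpha_m$ is the strong mixing coefficient at lag $m$, $[N]=\{1,\dots,N\}$, and $C$ is a constant that may change from line to line. Function classes are indexed by a Polish space, with jointly Borel evaluation, so that all suprema are universally measurable.

## 2. GENERAL RESULTS

### 2.1. Function Classes and a Discretization Bound

Let $\{Z_t\}$ be strictly stationary, with values in a Polish space and marginal law $P$. Let $\mathcal G$ be a class of functions with values in $[-1,1]$. Write $N(\varepsilon,\mathcal G,Q)$ for the least number of closed $L^1(Q)$ balls of radius $\varepsilon$, centered in $\mathcal G$, that cover $\mathcal G$.

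**Assumption 1.** For some $A_0<\infty$ and $\nu\ge1$, all probability measures $Q$, and all $\varepsilon\in(0,1]$,
$$N(\varepsilon,\mathcal G,Q)\le A_0\varepsilon^{-\nu}.\tag{1}$$

Such a class is said to be of *VC type*. The *VC density* of a class of sets is the infimum of those $\nu$ for which the number of traces on any $m$ points is $O(m^\nu)$. It is at most the VC dimension. Condition (1) holds for every $\nu$ above the VC density, with $A_0$ depending only on $\nu$ and the bound on traces (Dudley, 1999, Sect. 4.6).

**Assumption 2.** There are integers $r\ge2$ and $j^*\ge1$, constants $B<\infty$ and $\theta\in(0,1]$, and a probability measure $\mu$ such that
$$\Pr\big((Z_{t_1},\dots,Z_{t_r})\in E\big)\le B\,\{\mu^r(E)\}^{\theta}\tag{2}$$
for all Borel sets $E$ whenever $t_{i+1}-t_i\ge j^*$ for each $i$.

Assumption 2 is a regularity condition and requires no decay of dependence. It holds with $\theta=1$ if the joint densities with respect to $P^r$ are uniformly bounded.

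In $\mathbb R^d$ it also holds if the joint Lebesgue densities are uniformly bounded and $\mathrm E\|Z_0\|^q<\infty$ for some $q>0$. To see this, give $\mu$ a density proportional to $(1+\|z\|)^{-d-1}$. The left side of (2) is then at most $CR^{(d+1)r}\mu^r(E)+CR^{-q}$ for every $R\ge1$, and we optimize over $R$. In particular, if a series has a finite moment and a bounded conditional density given its past, then its vectors of $d$ lags satisfy Assumption 2 for every $r$, with $j^*=d$.

When $r>\nu$, define
$$\kappa_0=\frac{\nu}{r-\nu}\Big(r+\frac{r+1}{\theta}\Big),\tag{3}$$
and note that $\kappa_0>2\nu$.

**THEOREM 1.** *Suppose that Assumptions 1 and 2 hold with $r>\nu$, and let $\kappa>\kappa_0$. For $n\ge n_0$ there is a nonrandom map $\Pi_n:\mathcal G\to\mathcal G$, taking at most $Cn^\kappa$ values, such that $\sup_gP|g-\Pi_ng|\le1/n$ and*
$$\Pr\Big(\sup_{g\in\mathcal G}\sum_{t=1}^n|g(Z_t)-\Pi_ng(Z_t)|>2rj^*\Big)\le Cn^{-1-\eta}.\tag{4}$$
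*The constants $n_0$, $C$, and $\eta>0$ depend only on $A_0,\nu,r,B,\theta,\kappa$.*

Theorem 1 does the work that a grid and a Lipschitz condition do in the usual proofs. It uses no mixing, so it can be combined with any tail inequality for a single average.

### 2.2. Weak Convergence

We now assume that
$$\alpha_m\le Am^{-\beta}.\tag{5}$$
Let $\mathbb G_ng=n^{-1/2}\sum_{t=1}^n(g(Z_t)-Pg)$.

**THEOREM 2.** *Suppose that Assumptions 1 and 2 hold with $r>\nu$ and that (5) holds with $\beta>4\kappa_0$. Then $\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal G)$ to a tight centered Gaussian process with covariance $\sum_{j\in\mathbb Z}\operatorname{Cov}(g(Z_0),g'(Z_j))$.*

In contrast to Andrews and Pollard (1994), Theorem 2 needs no bracketing. In contrast to Arcones and Yu (1994), it needs no absolute regularity. We have not tried to minimize $\beta$.

### 2.3. Sharpness of the Density Condition

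The next result shows that the condition $r>\nu$ is not an artifact of the proof.

**THEOREM 3.** *Let $r\ge2$, $\lambda\in(0,1)$, and $0<b_n\to0$. On a countable space there are a strictly stationary sequence $\{Z_t\}$ and a countable class of sets $\mathcal C$ such that:*

*(i) $\alpha_m\le\lambda^m$ for all $m\ge1$;*

*(ii) the joint densities of $r$ distinct observations with respect to $P^r$ are uniformly bounded;*

*(iii) $\mathcal C$ has VC density $r$;*

*(iv) along a subsequence of sample sizes,*
$$\frac1{b_n}\sup_{E\in\mathcal C}\Big|\frac1n\sum_{t=1}^n1(Z_t\in E)-P(E)\Big|\to_p\infty.\tag{6}$$

Thus, for geometrically mixing data with bounded $r$-variate densities, the worst-case rate jumps from $n^{-1/2}$ to no rate at all when the VC density reaches $r$. Under a bivariate condition such as Hansen's, the critical VC density is two.

The mechanism is as follows. A random walk on an expander of large degree is strong mixing with very small coefficients. If the graph also has large girth, it is locally a tree, and its short paths form a simple class of sets. Yet one of these paths contains the whole sample. Observing the walk through a random labeling conceals this structure from any $r$ observations.

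## 3. APPLICATIONS

### 3.1. Kernel Averages

For a strictly stationary sequence $\{Y_t,X_t\}\in\mathbb R\times\mathbb R^d$, let
$$\hat\Psi(x)=\frac1{nh^d}\sum_{t=1}^nY_tK\Big(\frac{x-X_t}h\Big),\qquad a_n=\Big(\frac{\ln n}{nh^d}\Big)^{1/2}.$$

**Assumption 3.** $K$ is Borel and bounded, and $\int|K|^{4/3}<\infty$. After division by $\sup|K|$, the class $\{K(x-\cdot):x\in\mathbb R^d\}$ satisfies Assumption 1.

**Assumption 4.** For some $s>2$, $\mathrm E|Y_0|^s<\infty$. The density $f(x)$ of $X_0$ and the function $\mathrm E(|Y_0|^s\mid X_0=x)f(x)$ are bounded. For $j\ge j^*$ the pair $(X_0,X_j)$ has a density $f_j$, and $\mathrm E(|Y_0Y_j|\mid X_0=x,X_j=x')f_j(x,x')$ is bounded uniformly in $j$.

Assumption 4 collects the moment conditions of Hansen (2008). Assumption 3 replaces his conditions on the kernel.

**THEOREM 4.** *Suppose that Assumptions 3 and 4 hold and that $\{X_t\}$ satisfies Assumption 2 with $r>\nu$. Let $h\to0$, with $n^{1-2/s}h^d\ge n^\gamma$ for some $\gamma>0$ and all large $n$. If $\{Y_t,X_t\}$ satisfies (5) with $\beta>2(\kappa_0+2)/\gamma$, then*
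$$\sup_{x\in\mathbb R^d}|\hat\Psi(x)-\mathrm E\hat\Psi(x)|=O(a_n)\tag{7}$$
*almost surely.*

The kernel need be neither continuous nor absolutely integrable. When $d=1$, a function of total variation $v$ has translates with covering numbers at most $1+v/\varepsilon$. For such kernels, including the uniform kernel, $\nu=1$ and bivariate densities suffice. The Dirichlet kernel also satisfies Assumption 3. Off the line $z=x$, the subgraph of $\sin(x-z)/(x-z)$ is the set where $(x-z)\sin(x-z)-t(x-z)^2>0$, and these functions of $(z,t)$ lie in a finite-dimensional space.

These two kernels could also be handled by bracketing. The point of Theorem 4 is that it covers every kernel satisfying Assumption 3, once joint densities of high enough order are available.

### 3.2. Density Estimation and Nadaraya–Watson Regression

Let $\hat f$ denote $\hat\Psi$ with $Y_t=1$. Let $m(x)=\mathrm E(Y_0\mid X_0=x)$ and $\hat m=\hat\Psi/\hat f$.

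**COROLLARY 1.** *Suppose that the conditions of Theorem 4 hold both for $Y_t$ and for $Y_t=1$. Let $K$ be symmetric and integrable, with $\int K=1$ and $\int\|u\|^2|K(u)|\,du<\infty$. Let $f$ and $fm$ have bounded continuous second derivatives. Then, almost surely, $\hat f-f=O(a_n+h^2)$ uniformly on $\mathbb R^d$. The same rate holds for $\hat m-m$ uniformly on any set where $m$ and $1/f$ are bounded.*

### 3.3. A Kernel for Which the Rate Fails

The translates of one function on the line form a very special class, and one might hope that a fixed order $r$ would serve for all such classes. It does not.

**THEOREM 5.** *Let $r\ge2$, $\lambda\in(0,1)$, and $0<b_n\to0$. Let $h\to0$ with $nh\to\infty$. There are a kernel $K$ on $\mathbb R$ and a strictly stationary sequence $\{X_t\}$ such that:*

*(i) $K$ is a continuous symmetric probability density, supported in $[-2,2]$, that satisfies Assumption 3 with $\nu$ depending only on $r$;*

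*(ii) $X_t$ is uniform on $[0,1]$, $\alpha_m\le\lambda^m$ for all $m\ge1$, and the joint densities of $r$ distinct observations are uniformly bounded;*

*(iii) along a subsequence of sample sizes,*
$$b_n^{-1}\sup_{1/4\le x\le3/4}|\hat f(x)-f(x)|\to_p\infty.\tag{8}$$

The estimator is unbiased on $[1/4,3/4]$ for small $h$, so (8) is entirely stochastic error. Take, for instance, $h=(\ln n/n)^{1/5}$ and $b_n=1/\ln\ln n$. Every hypothesis of Hansen's Theorem 2 then holds except smoothness of the kernel. By Theorem 4, the same kernel and bandwidth attain the rate $a_n$ for independent data with any bounded density.

Theorem 5 has two limitations. It concerns translates, which are all that matter for a nonrandom bandwidth, and it makes no claim about the larger class that includes dilations. Also, unlike Theorem 3, it does not identify the smallest exponent at which failure occurs.

## APPENDIX

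Theorem 1 rests on a lemma about product measures. Its proof uses double sampling as in Haussler and Welzl (1987). With an arbitrary nearest-point map, that argument would require $r>2\nu$. To reach $r>\nu$ we choose the map by a random ordering, as in Calinescu, Karloff, and Rabani (2005), at a radius found by region growing, as in Leighton and Rao (1999).

**LEMMA 1.** *Suppose that Assumption 1 holds and $\nu<\nu'<r$. Let $\mu$ be a probability measure, $\varepsilon\in(0,1]$, and $m\ge r$ an integer. There is a map $\Pi:\mathcal G\to\mathcal G$, with at most $A_0(m/\varepsilon)^\nu$ values, such that $\sup_g\mu|g-\Pi g|\le C\varepsilon/m$ and the set*
$$E_\Pi=\Big\{(z_1,\dots,z_r):\ \min_i|g-\Pi g|(z_i)>\varepsilon\text{ for some }g\in\mathcal G\Big\}$$
*satisfies $\mu^r(E_\Pi)\le C(m/\varepsilon)^{\nu'}m^{-r}$. Here $C$ depends only on $A_0,\nu,\nu',r$.*

**Proof.** Put $\delta=\varepsilon/m$, and take a $\delta$-net of $\mathcal G$ in $L^1(\mu)$ with $H\le A_0\delta^{-\nu}$ elements. Let $\mathcal N(g,u)$ be the set of net points within distance $u\delta$ of $g$. Fix an integer $J$ with $\nu(1+1/J)\le\nu'$. Because $\mathcal N(g,1)$ is nonempty, there is a least $j=j(g)\in\{0,\dots,J-1\}$ such that
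$$|\mathcal N(g,2j+3)|\le H^{1/J}|\mathcal N(g,2j+1)|.$$
Order the net uniformly at random, and let $\Pi g$ be the first element of $\mathcal N(g,2j(g)+2)$. Then $\mu|g-\Pi g|\le2J\delta$.

We claim that every nonrandom $\Gamma\subset\mathcal G$ of $L^1(\mu)$ diameter at most $\delta$ satisfies
$$\mathrm E|\Pi(\Gamma)|\le JH^{1/J}.\tag{A.1}$$
For each value $j$ that occurs in $\Gamma$, pick $g_j\in\Gamma$ with $j(g_j)=j$. If $g\in\Gamma$ and $j(g)=j$, then
$$\mathcal N(g_j,2j+1)\subset\mathcal N(g,2j+2)\subset\mathcal N(g_j,2j+3).$$
Hence $\Pi g$ is an element of the largest of these sets that is preceded by no element of the smallest. A given element has this property with probability at most $1/|\mathcal N(g_j,2j+1)|$. Summing over elements and over $j$ proves (A.1).

Now let $(y_1,\dots,y_m)$ have law $\mu^m$, independently of the ordering. Call an $r$-subset $I\subset[m]$ *isolated* if, for some $g$, the quantity $|g-\Pi g|(y_i)$ exceeds $\varepsilon$ for all $i\in I$ and exceeds $\varepsilon/3$ for at most $r+12J$ indices in all.

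Suppose that $(y_1,\dots,y_r)\in E_\Pi$, with witness $g$. The expected number of $i>r$ with $|g-\Pi g|(y_i)>\varepsilon/3$ is at most $6J$. By Markov's inequality, $[r]$ is then isolated with conditional probability at least $1/2$. By symmetry,
$$\mathrm E\#\{\text{isolated sets}\}\ge\tfrac12\tbinom mr\,\mathrm E\mu^r(E_\Pi).\tag{A.2}$$

For an upper bound, fix $y$ and apply (1) at radius $\delta/12$ to the average of $\mu$ and the empirical measure of $y$. This partitions $\mathcal G$ into at most $A_0(12/\delta)^\nu$ parts $\Gamma$, which do not depend on the ordering. Two functions in the same part differ by at most $\delta/3$ in $L^1(\mu)$ and by at most $\varepsilon/3$ at each $y_i$. Choose $g_\Gamma\in\Gamma$ in each part.

If $I$ is isolated with witness $g\in\Gamma$, then the set $\{i:|g_\Gamma-\Pi g|(y_i)>2\varepsilon/3\}$ contains $I$ and has at most $r+12J$ elements. This set depends only on the pair $(\Gamma,\Pi g)$. So there are at most $\binom{r+12J}r\sum_\Gamma|\Pi(\Gamma)|$ isolated sets, and by (A.1) the expectation of this number is at most $C\delta^{-\nu'}$. Comparison with (A.2) shows that some ordering gives the stated bound. ∎

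**Proof of Theorem 1.** Replace $\mu$ by $(\mu+P)/2$, which changes only $B$. Apply Lemma 1 with $\varepsilon=1/n$ and $m=\lceil n^{\kappa/\nu-1}\rceil$. The resulting map $\Pi_n$ has at most $Cn^\kappa$ values, and $P|g-\Pi_ng|\le C/(nm)\le1/n$ for large $n$.

By (2), the probability that some $j^*$-separated $r$-tuple from the sample lies in $E_{\Pi_n}$ is at most
$$Cn^r\big(n^{r-(r-\nu')\kappa/\nu}\big)^\theta.$$
By (3), the exponent of $n$ is less than $-1$ if $\nu'$ is close enough to $\nu$.

If there is no such tuple, then for every $g$ the set $\{t\le n:|g-\Pi_ng|(Z_t)>1/n\}$ contains no $r$ separated indices. It therefore has at most $(r-1)j^*$ elements, and the sum in (4) is at most $2(r-1)j^*+1\le2rj^*$. ∎

**Proof of Theorem 2.** Finite-dimensional convergence follows from the central limit theorem for bounded sequences with summable mixing coefficients. By (1), $\mathcal G$ is totally bounded in $L^1(P)$. It remains to prove asymptotic equicontinuity.

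Choose $\kappa>\kappa_0$ and $q$ with $4\kappa<q<\beta$, so that $q>8\nu$. Theorem 6.3 of Rio (2017) implies that, when $\sum_m m^{q-2}\alpha_m<\infty$ and $|u|\le2$,
$$\mathrm E|\sqrt n\,\mathbb G_nu|^q\le C\Big(n\sum_{j\ge0}|\operatorname{Cov}(u(Z_0),u(Z_j))|\Big)^{q/2}+Cn.$$
The variance is at most $2P|u|$, and for $j\ge1$ the covariance is at most $C\min(\alpha_j,P|u|)\le C(\alpha_jP|u|)^{1/2}$. Hence
$$\|\mathbb G_nu\|_q\le C(P|u|+1/n)^{1/4}.\tag{A.3}$$

Let $\mathcal N_j$ be a minimal $2^{-j}$-net in $L^1(P)$, and let $J=\lceil\log_2n\rceil$. Let $g^{(J)}$ be a nearest point of $\mathcal N_J$ to $\Pi_ng$, and let $g^{(j-1)}$ be a nearest point of $\mathcal N_{j-1}$ to $g^{(j)}$. The $L^q$ norm of a maximum of $H$ variables is at most $H^{1/q}$ times their largest norm. For fixed $k<J$, (A.3) therefore gives
$$\Big\|\sup_g|\mathbb G_n(\Pi_ng-g^{(k)})|\Big\|_q\le Cn^{\kappa/q-1/4}+C\sum_{j>k}2^{j(\nu/q-1/4)}.$$
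If $P|g-\tilde g|\le2^{-k}$, then $P|g^{(k)}-\tilde g^{(k)}|\le9\cdot2^{-k}$. The maximum of $|\mathbb G_n(g^{(k)}-\tilde g^{(k)})|$ over such pairs has $L^q$ norm at most $C2^{k(2\nu/q-1/4)}$. Finally, Theorem 1 gives $\sup_g|\mathbb G_n(g-\Pi_ng)|=O_p(n^{-1/2})$. All these bounds vanish as $n\to\infty$ and then $k\to\infty$. ∎

We next prepare the constructions for Theorems 3 and 5. From here through Lemma 4, the parameters $r,n,\lambda,\eta$ are fixed, and limits are taken as a prime $p\equiv1\pmod4$ tends to infinity. "With high probability" refers to this limit. We use the fact that a binomial variable with mean $u$ lies in $[u/2,2u]$ except with probability at most $2e^{-u/8}$.

Let $p'$ be the least prime congruent to 1 modulo $4p^{\lfloor p^{1/4}\rfloor}$. By quadratic reciprocity, $p$ is a square modulo $p'$. Lubotzky, Phillips, and Sarnak (1988) construct a $(p+1)$-regular Cayley graph on $V=\mathrm{PSL}_2(\mathbb F_{p'})$ with girth at least $2\log_pp'$. Apart from the simple eigenvalue $p+1$, its eigenvalues have modulus at most $2\sqrt p$.

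Write $M=|V|$. Linnik's theorem bounds the least prime in a progression by a fixed power of the modulus, so
$$\ln M\asymp p^{1/4}\ln p.\tag{A.4}$$
For large $p$, every ball of radius $10n$ in this graph is a tree.

In both constructions $\{W_t\}$ is a stationary Markov chain, uniformly distributed on a finite set $\Omega$ with $|\Omega|\ge M$. Its transition matrix is symmetric and has norm at most $\rho=p^{-1/8}$ on functions with mean zero. Put
$$\ell=\Big\lceil\frac{\ln|\Omega|}{\ln(1/\rho)}\Big\rceil,\qquad L=\lceil2(r\ell)^2\lambda^{-r\ell}\rceil.$$
Then $\ell\to\infty$ and $L=|\Omega|^{o(1)}$.

Let $\xi_t$ be independent uniform *colors* in $[L]$, independent of the chain. Call time $t$ *void* if $\xi_t$ equals one of the preceding $r\ell$ colors. Suppose that distributions $Q_{c,w}$ on a set of $N$ points are given, for $c\in[L]$ and $w\in\Omega$. Conditionally on the chain and the colors, draw the $Z_t$ independently, from the uniform distribution if $t$ is void and from $Q_{\xi_t,W_t}$ otherwise. The sequence $\{Z_t\}$ is strictly stationary.

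**LEMMA 2.** *Suppose that for all $k\le r$, all $t_1<\dots<t_k$, all distinct colors $c_1,\dots,c_k$, and all $z_1,\dots,z_k$,*
$$\mathrm E\prod_{i=1}^kQ_{c_i,W_{t_i}}(z_i)\le2^{r+1}N^{-k}.\tag{A.5}$$
*Then, for large $p$ and with $B_r=2^{r(r+2)}$,*
$$\alpha_m\le\lambda^m\quad(m\ge1),\qquad\Pr(Z_{t_1}=z_1,\dots,Z_{t_k}=z_k)\le B_rN^{-k}\quad(k\le r).\tag{A.6}$$
*With high probability, none of the times $1,\dots,n$ is void.*

**Proof.** The last assertion holds because $nr\ell/L\to0$.

For the mixing bound, modify the observations at times $t\ge m$ by ignoring colors at times $\le0$ when deciding which times are void. This changes anything with probability at most $(r\ell)^2/L$, and it changes nothing if $m>r\ell$. The modified future and the past use disjoint sets of colors. By the Markov property, indicators of events in the two have covariance at most $\rho^m$ in absolute value. So once $\rho\le\lambda/2$,
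$$\alpha_m\le\rho^m+(r\ell)^2L^{-1}1(m\le r\ell)\le\lambda^m.$$

For the joint probabilities, condition on the colors. Each void time contributes the factor $1/N$. Split the other times into groups at every gap longer than $\ell$. A group spans fewer than $r\ell$ steps, so its colors are distinct and (A.5) applies to it. Transition probabilities across a gap are at most $|\Omega|^{-1}+\rho^\ell\le2/|\Omega|$. Hence the expectation is at most $2^r$ times the product of the expectations for the groups. ∎

**LEMMA 3.** *Let $r\ge2$, $n\ge1$, and $\lambda,\eta\in(0,1)$. For some $N$ there are a stationary sequence in $[N]$ and a class $\mathcal C$ of subsets of $[N]$ such that:*

*(a) (A.6) holds, and $P(z)\ge1/(2N)$ for all $z$;*

*(b) $\mathcal C$ has at most $C_rm^{r+\eta}$ traces on any $m\ge1$ points, where $C_r$ depends only on $r$;*

*(c) each member of $\mathcal C$ has probability at most $\eta$, and with probability at least $1-\eta$ some member contains $Z_1,\dots,Z_n$.*

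**Proof.** Let $W_t$ be simple random walk on $\Omega=V$, and let $N=\lfloor(M/\ln^2M)^{1/r}\rfloor$. Call the pairs $(c,v)\in[L]\times V$ *sites*, and give them independent uniform labels $\varphi(c,v)\in[N]$. Let $Q_{c,v}$ be the point mass at $\varphi(c,v)$. Let $\mathcal C$ consist of the sets $\varphi([L]\times\Gamma)$, where $\Gamma$ is a simple path with at most $n$ vertices. We show that the labels are suitable with high probability, and then fix them.

For (a), take distinct colors $c_i$, group elements $\sigma_i$, and labels $z_i$, for $i\le k\le r$. The number of $v$ with $\varphi(c_i,v\sigma_i)=z_i$ for all $i$ is binomial, with mean $MN^{-k}\ge\ln^2M$. There are $M^{O(1)}$ choices, so with high probability all these counts are within a factor two of their means. Now $W_{t_i}=W_{t_1}\sigma_i$, where the increments $\sigma_i$ are independent of the uniform element $W_{t_1}$. This gives (A.5). The case $k=1$ gives the lower bound on $P$.

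For (c), each member of $\mathcal C$ has probability at most $B_rnL/N\to0$. The walk backtracks during its first $n$ steps with probability at most $n/p$. If it does not, and no time is void, then the member defined by its path contains the sample.

For (b), fix a set of $m$ labels and call a site *marked* if its label lies in this set. Call a path *rich* if it carries at least $r+1$ marked sites. Paths that are not rich produce at most $(m+1)^r$ traces.

Let $R$ be the set of marked sites on rich paths. Measure distances between sites by their vertices. The number of sites within distance $2n$ of a given site is at most $H=L(p+2)^{2n}=N^{o(1)}$. By the girth bound, the trace of a path is determined by its first and last marked vertices. Hence rich paths produce at most
$$\min(|R|^2,\,|R|H)\tag{A.7}$$
traces.

A *cluster* is a set of $r+1$ sites at mutual distance at most $n$. Take a maximal family of disjoint, fully marked clusters, say $b$ in number, and choose one *anchor* site in each. Every site of $R$ belongs to a fully marked cluster, which must meet the family. So every site of $R$ is within distance $2n$ of an anchor, and $|R|\le bH$.

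First let $m\le N^{1/(8r+8)}$, and put $j=2(r+1)m$. If $|R|\ge j$, then there are $j$ distinct marked sites, each within distance $2n$ of one of at most $2m$ anchors. Indeed, we may use $2m$ of the clusters if $b\ge2m$, and any $j$ sites of $R$ otherwise. The probability that this occurs for some set of $m$ labels is at most
$$N^m(LM)^{2m}(2mH)^j(m/N)^j=\big(N^{-1+o(1)}m^{4r+4}\big)^m\le N^{-m/3}.$$
The sum over $m$ tends to zero. So with high probability (A.7) is at most $4(r+1)^2m^2$ throughout this range.

Now let $N^{1/(8r+8)}<m\le N$. The expected number of fully marked clusters is at most
$$LMH^r(m/N)^{r+1}\le\Lambda m^r,\qquad\Lambda=LMH^r/N^r.$$
Here $\ln^2M\le\Lambda=N^{o(1)}$. Disjoint clusters are marked independently. For $b_0=\lceil e^2\Lambda m^r\rceil$ it follows that
$$\Pr(b\ge b_0)\le(\Lambda m^r)^{b_0}/b_0!\le e^{-b_0}.$$
This bound still tends to zero after multiplication by $N^m$ and summation over $m$. So with high probability (A.7) is at most $b_0H^2=N^{o(1)}m^r\le m^{r+\eta}$ throughout this range. Because $r\ge2$, part (b) follows. ∎

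**Proof of Theorem 3.** We may assume that $b_n\ge n^{-1/2}$. Choose increasing $n_k\ge4^k$ with $b_{n_k}\le2^{-k}/k$. Apply Lemma 3 with $(n,\lambda,\eta)$ replaced by $(n_k,2^{-k}\lambda,1/(k+3))$. This gives sequences $Z^{(k)}_t$ and classes $\mathcal C_k$, and we take the sequences to be independent, on disjoint finite sets.

Let $J_t$ be independent of everything else and i.i.d., with $\Pr(J_t=k)=2^{-k}$. Put $Z_t=Z_t^{(J_t)}$ and $\mathcal C=\bigcup_k\mathcal C_k$.

Strong mixing coefficients are subadditive over independent sequences (Bradley, 2005, Thm. 5.1). Hence $\alpha_m\le\sum_k(2^{-k}\lambda)^m\le\lambda^m$. Conditioning on the $J_t$ and using Lemma 3(a) bounds the $r$-variate densities by $(2B_r)^r$. This proves (i) and (ii).

With probability tending to one, a fraction at least $2^{-k-1}$ of the first $n_k$ observations have $J_t=k$, and all of these lie in one member of $\mathcal C_k$. That member has probability at most $2^{-k-2}$. So the supremum in (6) is at least $2^{-k-2}\ge kb_{n_k}/4$, which proves (iv).

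Finally, fix $\eta>0$ and take $m$ points, of which $m_k$ lie in the $k$th set. The classes with $k\le1/\eta$ have a bounded number of members. The others produce at most $1+C_r\sum_km_k^{r+\eta}\le1+C_rm^{r+\eta}$ traces. Thus the VC density is at most $r$. By Theorem 2 and (iv), it cannot be smaller. ∎

**Proof of Theorem 4.** We may assume that $|K|\le1$ and $h\le1$. Then $\gamma\le1-2/s$, so $\beta(1-2/s)>3$. Put $\tau=n^{1/s}$, and note that $\tau/(nh^d)=o(a_n)$.

First we truncate. By the Borel–Cantelli lemma, $\max_{t\le n}|Y_t|\le\tau$ for all large $n$, almost surely. Replacing $Y_t$ with $Y_t1(|Y_t|\le\tau)$ changes $\mathrm E\hat\Psi(x)$ by at most $h^{-d}\tau^{1-s}\mathrm E|Y_0|^s=C\tau/(nh^d)$.

Next we discretize. The class $\{K((x-\cdot)/h):x\in\mathbb R^d\}$ satisfies (1) with constants that do not depend on $h$. Choose $\kappa>\kappa_0$ with $\beta\gamma>2(\kappa+2)$. By Theorem 1 and the Borel–Cantelli lemma, the supremum may be restricted to $Cn^\kappa$ nonrandom points. Almost surely, for large $n$, the error is at most $(2rj^*+1)\tau/(nh^d)$.

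Fix one of these points $x$, and let $\zeta_t=Y_t1(|Y_t|\le\tau)K_t$, where $K_t=K((x-X_t)/h)$. Assumptions 3 and 4 give $\mathrm E|\zeta_0|^u\le Ch^d$ for $4/3\le u\le s$. In particular $(\mathrm E|\zeta_0|)^2\le Ch^{3d/2}$. For $j\ge j^*$, Hölder's inequality gives
$$\mathrm E|\zeta_0\zeta_j|\le(\mathrm E|Y_0Y_j|)^{1/4}\big(\mathrm E|Y_0Y_j||K_0K_j|^{4/3}\big)^{3/4}\le Ch^{3d/2}.$$
Davydov's inequality also gives $|\operatorname{Cov}(\zeta_0,\zeta_j)|\le Cj^{-3}$. Use the bound $Ch^d$ for $j<j^*$, the bound $Ch^{3d/2}$ for $j^*\le j\le h^{-d/2}$, and Davydov's bound for the remaining lags. This shows that $\operatorname{Var}(\sum_{t\le m}\zeta_t)\le\Theta mh^d$ for all $m$, with $\Theta$ independent of $x$ and $n$.

Theorem 2.1 of Liebscher (1996) concerns centered stationary summands bounded by $b$. For integers $1\le m\le n$ and $\varepsilon>4mb$, it states that their partial sums satisfy
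$$\Pr(|S_n|>\varepsilon)\le4\exp\Big(-\frac{\varepsilon^2}{64n\operatorname{Var}(S_m)/m+\frac83\varepsilon mb}\Big)+\frac{4n}m\alpha_m.$$
Take $b=2\tau$, $m=\lfloor1/(a_n\tau)\rfloor$, and $\varepsilon=ca_nnh^d$. For large $n$ the conditions hold and $m\ge\frac12n^{\gamma/2}(\ln n)^{-1/2}$. The bound is then at most
$$4n^{-c^2/(64\Theta+6c)}+Cn^{1-\beta\gamma/2}.$$
For large $c$ this remains summable after multiplication by $n^\kappa$, which proves (7). ∎

**Proof of Corollary 1.** Taylor's theorem gives $\mathrm E\hat f-f=O(h^2)$ and $\mathrm E\hat\Psi-fm=O(h^2)$ uniformly. Now apply Theorem 4 twice and use the identity $\hat m-m=\{(\hat\Psi-fm)-m(\hat f-f)\}/\hat f$. ∎

Theorem 5 requires a version of Lemma 3 in which the class consists of the translates of a single set. We obtain it from a random cyclic lift of the graph. The expansion of such lifts is studied by Agarwal et al. (2019).

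**LEMMA 4.** *Let $r\ge2$, $n\ge1$, and $\lambda,\eta\in(0,1)$. For some prime $N$ there are a stationary sequence in $\mathbb Z_N$ and a set $D\subset\mathbb Z_N$ such that:*

*(a) (A.6) holds, and $Z_t$ is uniform;*

*(b) the translates of $D$ have VC dimension bounded by a constant depending only on $r$;*

*(c) $|D|\le\eta N$, and with probability at least $1-\eta$ some translate of $D$ contains $Z_1,\dots,Z_n$.*

**Proof.** Choose a prime $N\in[e^{\sqrt p},2e^{\sqrt p}]$. By (A.4), $M=N^{o(1)}$. With $\Omega=V\times\mathbb Z_N$ we also have $L=N^{o(1)}$.

*Step 1: the chain.* Give the edges independent uniform values $\omega(v,w)=-\omega(w,v)\in\mathbb Z_N$. The chain $W_t=(V_t,U_t)$ moves from $(v,u)$ to $(w,u+\omega(v,w))$, where $w$ is a uniformly chosen neighbor of $v$.

Fourier transformation in $u$ splits the transition matrix into blocks $A_j/(p+1)$, $j\in\mathbb Z_N$. The matrix $A_j$ has entries $\exp(2\pi ij\omega(v,w)/N)$ on the edges, and $A_0$ is the adjacency matrix. For $j\ne0$, $A_j$ is a sum of independent centered Hermitian matrices of norm one, whose squares add to $(p+1)I$. The matrix Bernstein inequality (Tropp, 2012, Thm. 1.4) gives
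$$\Pr(\|A_j\|\ge t)\le2M\exp\{-t^2/(2(p+1)+2t/3)\}.$$
Take $t=p^{7/8}$ and sum over $j$. With high probability the chain satisfies the required bound $\rho=p^{-1/8}$.

*Step 2: a set containing the trajectories.* Let $x_v$ and $x'_v$, $v\in V$, be further independent uniform elements of $\mathbb Z_N$. For nearby vertices, let $\omega[v,w]$ be the sum of $\omega$ along the geodesic from $v$ to $w$. Define
$$\tau(v,w)=x_v+\omega[v,w]+x'_w,\qquad T=\{\tau(v,w):\operatorname{dist}(v,w)\le n\}.$$
Then $|T|\le M^2$. Except with probability at most $M^8/N$, every relation $\tau_1-\tau_2=\tau_3-\tau_4$ among these elements is an identity of linear forms in the independent variables. Fix values for which this property and Step 1 both hold.

We claim that the translates of $T$ shatter no three points. Suppose otherwise. After a translation, the points are $z_i=\tau(v_i,w_i)$, $i=1,2,3$. For each pair $\{i,j\}$ there is $y\ne0$ such that
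$$z_i+y=\tau(v_i',w_i')\in T,\qquad z_j+y=\tau(v_j',w_j')\in T,$$
while the third point is moved out of $T$.

Comparing coefficients of the $x_v$ shows that either $(v_i',v_j')=(v_i,v_j)$, or else $v_i=v_j$ and $v_i'=v_j'$. The same alternative holds for the $w$'s. Since $y\ne0$ and $z_i\ne z_j$, the pairs $(v_i,w_i)$ and $(v_j,w_j)$ agree in exactly one coordinate. This is true for all three choices of $\{i,j\}$, so the common coordinate is the same throughout. By symmetry we may assume that $v_1=v_2=v_3=v$.

Number the $w_i$ so that $w_3$ is closest to their median in the local tree. The shift $y$ for the pair $\{1,2\}$ fixes $w_1,w_2$ and replaces $v$ with a vertex $v'$ within distance $n$ of both. Thus $y=x_{v'}-x_v+\omega[v',v]$. The geodesic from $v'$ to one of $w_1,w_2$ passes through the median, so $\operatorname{dist}(v',w_3)\le n$. But then $z_3+y=\tau(v',w_3)\in T$, a contradiction.

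By Sauer's lemma, the translates of $T$ have at most $(k+1)^2$ traces on $k$ points.

*Step 3: the observations.* Let $\delta=N^{-1/(r+1)}$. Form independent random sets $S_1,\dots,S_L\subset\mathbb Z_N$ by including each element independently with probability $\delta$. Put $S=\bigcup_cS_c$ and $D=T+S$. Let $Q_{c,(w,u)}$ be uniform on $u+x'_w+S_c$.

With high probability, the binomial counts $|\bigcap_{i\le k}(z_i-S_{c_i})|$ lie in $[N\delta^k/2,2N\delta^k]$ for all $k\le r$, all distinct colors, and all $z_i$. Given the path $\{V_t\}$, the $U_t$ are fixed shifts of a single uniform variable. Hence $Z_t$ is uniform, and the left side of (A.5) is at most $2\delta^k(N\delta/2)^{-k}=2^{k+1}N^{-k}$. This proves (a).

Also $|D|\le2M^2LN\delta=o(N)$. For $1\le t\le n$ the walk stays in a tree, so $U_t-U_0=\omega[V_0,V_t]$. If $t$ is not void, it follows that $Z_t\in U_0-x_{V_0}+D$. This proves (c).

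*Step 4: the VC dimension.* Put $\Delta=T-T$ and $b=2r+3$. With high probability $S$ has two further properties.

- (P1) No translate of $\Delta-T$ contains more than $r+1$ points of $S$. The probability of failure is at most $N(M^6L\delta)^{r+2}\to0$.
- (P2) There are no $z_i,y_j\in\mathbb Z_N$ and $\tau_{ij}\in T$, for $i,j\le b$, such that the $b^2$ elements $z_i-y_j-\tau_{ij}$ are distinct and lie in $S$. The probability of failure is at most $N^{2b}(M^2L\delta)^{b^2}\to0$.

Fix sets with these properties and those of Step 3. Let $F$ be a set of $k$ points. We bound the number of its traces in two situations.

First suppose that $F\subset z_0+\Delta$. If $z\in F$ and $z\in y+s+T$ with $s\in S$, then $s\in z_0-y+\Delta-T$. By (P1), the trace of $y+D$ on $F$ is a union of at most $r+1$ traces of translates of $T$. There are therefore at most $(1+(k+1)^2)^{r+1}$ traces. So such a set cannot be shattered once $k\ge k_1$, where $k_1$ depends only on $r$.

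Second, let $F$ be arbitrary, but restrict the shifts to $y\in y_0+\Delta$. Then $z\in y+D$ if and only if $z-s\in y+T$ for some $s\in S\cap(z-y_0+\Delta-T)$. By (P1), the trace of $y+D$ on $F$ is determined by the trace of $y+T$ on a fixed set of at most $(r+1)k$ points. These shifts therefore produce at most $((r+1)k+1)^2$ traces.

Call a set *scattered* if no difference of two distinct elements lies in $\Delta$. Suppose that $F$ is scattered and shattered, with $k\ge b$. Fix distinct $z_1,\dots,z_b\in F$, and choose one shift for each of the $2^{k-b}$ traces that contain them. Let $F'$ be a maximal scattered subset of these shifts. By the second bound,
$$|F'|\ge2^{k-b}/((r+1)k+1)^2.$$
This is at least $b^3$ once $k\ge k_2$, where $k_2$ depends only on $r$.

For $y\in F'$ write $z_i-y=\tau_{iy}+s_{iy}$, with $\tau_{iy}\in T$ and $s_{iy}\in S$. Since $F$ and $F'$ are scattered, the array $(s_{iy})$ has no repeated value in any row or column. Each column therefore shares a value with at most $b^2$ columns, itself included. If $|F'|\ge b^3$, a greedy choice yields $b$ columns whose entries are all distinct, contrary to (P2). Hence a scattered shattered set has fewer than $k_2$ points.

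Finally, any shattered set is covered by the sets $z_0+\Delta$, as $z_0$ ranges over a maximal scattered subset. Subsets of a shattered set are shattered, so it has fewer than $k_1k_2$ points. This proves (b). ∎

**Proof of Theorem 5.** *Step 1: one component.* Fix $n$ with $h=h_n\le1/8$, and take $N$, $D$, and $\{Z_t\}$ from Lemma 4. Let $\psi(u)=\max(0,1-|2u-1|)$, and define
$$D'=\{0\le j<2N:\ j\bmod N\in D\},\qquad G(u)=\sum_{j\in D'}\psi(Nu-j).$$
Then $G$ is Lipschitz and supported in $[0,2]$, with $0\le G\le1$ and $\int G=|D|/N$.

Write $Nz=i+u$ and $Nx=j+v$, with integers $i,j$ and $u,v\in[0,1)$. Then
$$G(z-x)=1_{D'}(i-j)\,\psi(u-v)+1_{D'}(i-j-1)\,\psi(1+u-v).$$
Each indicator is the product of the indicator of an interval and that of a translate of $D$ modulo $N$. Polynomial covering bounds are preserved by sums and products of uniformly bounded classes. By Lemma 4(b), the translates of $G(|u|)=G(u)+G(-u)$ therefore satisfy (1) with constants depending only on $r$.

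Let $e_t$ and $e'_t$ be independent uniform variables on $[0,1]$, independent of $\{Z_t\}$. Put $I_t=\lfloor e'_t/h\rfloor$ and
$$X'_t=\begin{cases}h\{I_t+(Z_t+e_t)/N\}&\text{if }e'_t<h\lfloor1/h\rfloor,\\ e'_t&\text{otherwise.}\end{cases}\tag{A.8}$$
This randomization acts independently over time and sends the uniform law on $\mathbb Z_N$ to the uniform law on $[0,1]$. So $\{X'_t\}$ inherits the mixing bound in (A.6), and its joint densities of order at most $r$ are bounded by $B_r$.

Let $i_0=\lfloor1/(2h)\rfloor$. Suppose that $Z_1,\dots,Z_n\in y+D$, with $0\le y<N$, and put $x^*=h(i_0-1+y/N)$. If $t\le n$ and $I_t=i_0$, then $N(X_t'-x^*)/h=(N+Z_t-y)+e_t$, and $N+Z_t-y\in D'$. Thus
$$G(|X'_t-x^*|/h)=\psi(e_t)\quad\text{whenever }t\le n\text{ and }I_t=i_0.\tag{A.9}$$

*Step 2: a bound for Lipschitz kernels.* Consider any stationary sequence with uniform marginal on $[0,1]$, bivariate densities at most $B_r^r$, and $\alpha_m\le\lambda^m$. If $H$ is bounded and supported in $[-2,2]$, then the lag-$m$ covariance of $H((X_t-x)/h)$, $m\ge1$, is at most
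$$C\|H\|_\infty^2\min(h^2,\lambda^m)\le C\|H\|_\infty^2h\lambda^{m/2}.$$
The corresponding kernel average thus has variance at most $C\|H\|_\infty^2/(nh)$.

For Lipschitz $H$, apply this bound to $H$ and $H'$. Then use $\sup_{[0,1]}|F|\le\int_0^1(|F|+|F'|)$ to obtain
$$\mathrm E\sup_{h(i_0-1)\le x\le hi_0}\Big|\frac1{nh}\sum_{t=1}^nH\Big(\frac{X_t-x}h\Big)-\int H\Big|\le\frac{C_H}{\sqrt{nh}},\tag{A.10}$$
where $C_H$ depends only on $H$, $r$, and $\lambda$.

*Step 3: the recursion.* Start with $H_1(u)=\max(0,1-|u|)$ and $\varepsilon_0=1$. Given $H_k$, choose $\varepsilon_k\in(0,\varepsilon_{k-1}/2]$ so that $H_k$ has total variation at most $1/\varepsilon_k$. Put $d_k=2^{-k}\varepsilon_k$. Choose $n_k>n_{k-1}$ so large that, at $n=n_k$,
$$h\le\frac18,\qquad b_n\le\frac{d_k}k,\qquad nh\ge k4^k,\qquad\frac{C_{H_k}}{\sqrt{nh}}\le\frac{d_k}k.$$
Carry out Step 1 with $(n,\lambda,\eta)$ replaced by $(n_k,2^{-k}\lambda,2^{-k}/64)$, independently of the earlier stages. Denote the resulting sequence (A.8) by $X_t^{(k)}$. Put $K_k(u)=G(|u|)$ and $H_{k+1}=H_k+\varepsilon_kK_k$. Then $\int K_k\le2^{-k}/32$.

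Let $\tilde K=\lim_kH_k$ and $K=\tilde K/\int\tilde K$, and note that $1\le\int\tilde K\le2$. Let $X_t=X_t^{(J_t)}$, with $J_t$ as in the proof of Theorem 3. Property (ii) follows as in that proof.

The limit defining $\tilde K$ is uniform, so $K$ is a continuous symmetric density supported in $[-2,2]$. To verify Assumption 3, let $\varepsilon_{k+1}<\varepsilon\le\varepsilon_k$ with $k\ge1$, and write
$$\tilde K=H_k+\varepsilon_kK_k+\sum_{j>k}\varepsilon_jK_j.$$
The first term has total variation at most $1/\varepsilon$, so its translates are covered by $2\varepsilon^{-2}$ balls of radius $\varepsilon$. By Step 1, the translates of the second term satisfy (1) with constants depending only on $r$. The third term is at most $2\varepsilon$ everywhere. This proves (i).

*Step 4: the lower bound.* Take $n=n_k$, and evaluate at the point $x^*$ of the $k$th component. This point exists with probability tending to one, and it lies in $[h(i_0-1),hi_0]\subset[1/4,3/4]$. By (A.9), the kernel average formed with $K_k$ is at least
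$$\frac1{nh}\sum_{t=1}^n1(J_t=k,\ I_t=i_0)\,\psi(e_t).$$
This quantity has mean $2^{-k-1}$ and variance at most $1/(nh)$. It therefore exceeds $2^{-k-2}$ with probability tending to one.

By (A.10), the average formed with $H_k$ exceeds $\int H_k-d_k/16$ with probability tending to one. The averages formed with $K_j$, $j>k$, are nonnegative, and $\sum_{j\ge k}\varepsilon_j\int K_j\le d_k/16$. Hence, with probability tending to one,
$$\hat f(x^*)-1\ge\frac12\Big(\frac{d_k}4-\frac{d_k}{16}-\frac{d_k}{16}\Big)=\frac{d_k}{16}\ge\frac{kb_{n_k}}{16}.$$
This proves (8). ∎
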